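# A Three-Point Theorem for Extending Monotone Lipschitz Mappings in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tseng-type methods are usually analyzed for mappings that are monotone and Lipschitz continuous on the whole space, whereas a variational inequality prescribes its mapping only on the feasible set. Each of these two properties can be preserved under extension, but in general they cannot be preserved together. We solve the resulting extension problem in the Euclidean plane, up to an absolute factor in the Lipschitz constant. Consider a mapping from an arbitrary subset of $\mathbb R^2$ into $\mathbb R^2$. If every restriction to at most three points has a monotone $L$-Lipschitz extension to $\mathbb R^2$, then the whole mapping has a monotone $10^5L$-Lipschitz extension. The hypothesis can be replaced by monotonicity together with one explicit three-point inequality, which is also necessary. Two points do not suffice in $\mathbb R^2$, and three do not suffice in $\mathbb R^3$. As planar consequences, we obtain a chord criterion on convex sets, a cubic-time approximate test for finite data, and strongly monotone and bi-Lipschitz versions.

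**Keywords:** monotone mapping; Lipschitz extension; finiteness principle; operator interpolation; variational inequality problem

**MSC:** 47H05; 47H09; 47J20; 54C20

## 1. Introduction

Throughout, $\mathcal H$ denotes a real Hilbert space, $\mathcal D$ a nonempty subset of $\mathcal H$, and $\mathcal P:\mathcal D\to\mathcal H$ a mapping.

For closed convex $\mathcal D$, the variational inequality problem, which goes back to Hartman and Stampacchia [1], reads:

$$\text{Find } x^*\in\mathcal D \text{ such that } \langle \mathcal Px^*,x-x^*\rangle\ge0,\quad\forall x\in\mathcal D. \tag{1}$$

Only the values of $\mathcal P$ on $\mathcal D$ enter (1), but the methods that solve it often use other values.

In 2000, Tseng [2] introduced a splitting method whose basic form for (1), with $P_{\mathcal D}$ the metric projection, is

$$\begin{cases} y_m=P_{\mathcal D}(v_m-\lambda\mathcal Pv_m),\\ v_{m+1}=y_m-\lambda(\mathcal Py_m-\mathcal Pv_m).\end{cases}$$

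Since $v_{m+1}$ may leave $\mathcal D$, it is customary to assume that $\mathcal P$ is monotone and Lipschitz on all of $\mathcal H$.

In 2022, Husain et al. [3] combined a Tseng step, under this global assumption, with the inertial projection step

$$\begin{cases} w_m=v_m+\theta_m(v_m-v_{m-1}),\\ z_m=P_{\mathcal D}(w_m-\lambda_m\mathcal Tw_m).\end{cases}$$

Their $\gamma$-inverse strongly monotone mapping $\mathcal T$ is given only on $\mathcal D$, although $w_m$ need not lie in $\mathcal D$. The scheme therefore relies on an extension of $\mathcal T$. One always exists, by the Kirszbraun theorem [4] applied to the nonexpansive mapping $2\gamma\mathcal T-I$. This raises the question of when the monotone Lipschitz mapping can also be prescribed on $\mathcal D$ alone.

In 1962, Minty [5] related monotone sets to nonexpansive mappings. His correspondence links the Kirszbraun theorem to maximal monotone extension, and later work made both constructive [6,7]. These results preserve one of the two properties at a time.

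In 2017, Taylor et al. [8] and Azagra and Mudarra [9] treated gradients of convex functions. When function values are part of the data, extendability with a Lipschitz gradient is decided by an inequality on pairs of points.

In 2020, Ryu et al. [10] showed that the pairwise inequalities

$$\langle\mathcal Px-\mathcal Py,x-y\rangle\ge0,\qquad \|\mathcal Px-\mathcal Py\|\le L\|x-y\|$$

do not guarantee a monotone Lipschitz extension, even for three points in the plane. This is why their performance estimation framework loses its tightness guarantee for the extragradient and Tseng methods. In 2025, Rubbens et al. [11] derived stronger necessary conditions.

These works lead to the following problem:

$$\text{Decide whether }\mathcal P\text{ has a monotone Lipschitz extension to }\mathcal H,\text{ and estimate the best constant.} \tag{2}$$

The model for an answer is the *finiteness principle* of Brudnyi and Shvartsman [12] and Fefferman [13] for smooth functions. It says that extendability is decided, up to a constant factor, by subsets of bounded size. We prove such a principle for (2) when $\mathcal H=\mathbb R^2$. The set $\mathcal D$ is arbitrary, monotonicity is preserved exactly, and the optimal subset size is three. We know of no earlier finiteness principle for this problem on general planar sets.

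Several ideas in the proof are borrowed. The necessary inequality combines the transportation formula of Burachik et al. [14] with an estimate for enlargements of Lipschitz operators, as in Monteiro and Svaiter [15]. Lemma 2 is a finite form of the Bauschke–Wang construction [7]. The reduction of an extension problem to weighted energies is modeled on Ball [16]. The main new ingredient is Lemma 6, an obstacle problem on a planar network. It is a discrete relative of the Haar–Radó principle [17,18] that slopes are controlled from the boundary.

## 2. Preliminaries

A mapping $\mathcal P:\mathcal D\to\mathcal H$ is called

(i) monotone if $\langle\mathcal Px-\mathcal Py,x-y\rangle\ge0$;

(ii) $\sigma$-strongly monotone if $\langle\mathcal Px-\mathcal Py,x-y\rangle\ge\sigma\|x-y\|^2$;

(iii) $\gamma$-inverse strongly monotone if $\langle\mathcal Px-\mathcal Py,x-y\rangle\ge\gamma\|\mathcal Px-\mathcal Py\|^2$;

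(iv) $L$-Lipschitz if $\|\mathcal Px-\mathcal Py\|\le L\|x-y\|$,

in each case for all $x,y\in\mathcal D$. It is *firmly nonexpansive* if (iii) holds with $\gamma=1$, or equivalently if $2\mathcal P-I$ is $1$-Lipschitz. We write $r_+=\max\{r,0\}$. All extensions below are single-valued and defined on the whole space.

Let $\mathcal P$ be monotone, let $x_1,\dots,x_n\in\mathcal D$, and put $u_k=\mathcal Px_k$. For a probability vector $\mu\in\mathbb R^n$, set

$$\bar x=\sum_k\mu_kx_k,\qquad \bar u=\sum_k\mu_ku_k,$$

$$c(\mu)=\sum_k\mu_k\langle u_k,x_k\rangle-\langle\bar u,\bar x\rangle=\sum_{k<l}\mu_k\mu_l\langle u_k-u_l,x_k-x_l\rangle\ge0 .$$

Expanding the inner products gives, for all $p,v\in\mathcal H$,

$$\sum_k\mu_k\langle v-u_k,p-x_k\rangle=\langle v-\bar u,p-\bar x\rangle+c(\mu). \tag{3}$$

**Lemma 1** (cf. [14,15]). *Let $\mathcal G$ be a monotone extension of $\mathcal P$. Suppose that $z\in\mathcal H$ satisfies $\|\mathcal Gp-\mathcal Gz\|\le L\|p-z\|$ for all $p\in\mathcal H$. Then*

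$$\|\bar u-\mathcal Gz\|\le L\|\bar x-z\|+2\sqrt{Lc(\mu)}.$$

**Proof.** Choose a unit vector $e$ with $\langle\bar u-\mathcal Gz,e\rangle=\|\bar u-\mathcal Gz\|$, and put $p=\bar x+se$ with $s>0$. Monotonicity and (3) give $\langle\bar u-\mathcal Gp,e\rangle\le c(\mu)/s$. Hence

$$\|\bar u-\mathcal Gz\|\le \frac{c(\mu)}{s}+L(\|\bar x-z\|+s).$$

Take the infimum over $s$. □

**Lemma 2** (cf. [7]). *For $a\in\mathcal H$, let $\mu$ minimize*

$$J_a(\mu)=c(\mu)+\tfrac12\|a-\bar x-\bar u\|^2$$

*over the probability vectors, and put $w=a-\bar x-\bar u$. Then $U(a)=\bar u+w/2$ does not depend on the minimizer, $U$ is firmly nonexpansive, and*

$$2c(\mu)+\|w\|^2\le\|a-x_k-u_k\|^2,\qquad k=1,\dots,n. \tag{4}$$

**Proof.** We have

$$J_a(\mu)=\sum_k\mu_k\langle u_k,x_k\rangle+\tfrac12\|\bar x\|^2+\tfrac12\|\bar u\|^2-\langle a,\bar x+\bar u\rangle+\tfrac12\|a\|^2 .$$

Let $\mu,\mu'$ minimize $J_a,J_{a'}$, and put $\xi=\bar x-\bar x'$ and $\zeta=\bar u-\bar u'$. Adding the two first-order optimality conditions yields

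$$\|\xi\|^2+\|\zeta\|^2\le\langle a-a',\xi+\zeta\rangle .$$

For $a=a'$, this shows that $(\bar x,\bar u)$ is unique. In general it gives

$$\|\zeta-\xi\|^2\le2\langle a-a',\xi+\zeta\rangle-\|\xi+\zeta\|^2\le\|a-a'\|^2 .$$

Since $2U(a)-a=\bar u-\bar x$, the mapping $U$ is firmly nonexpansive. Comparing $\mu$ with the $k$-th unit vector gives (4). □

**Lemma 3.** *Let $\Theta_1,\dots,\Theta_K$ be real concave functions on a Euclidean space. Assume that they are bounded above and that $\min_\alpha\Theta_\alpha(y)\to-\infty$ as $\|y\|\to\infty$. Suppose that for all positive weights $m_\alpha$ there is $y$ with $\sum_\alpha m_\alpha\Theta_\alpha(y)\ge0$. Then some $y$ satisfies $\Theta_\alpha(y)\ge0$ for every $\alpha$.*

**Proof.** Let $S$ be the set of $s\in\mathbb R^K$ for which some $y$ satisfies $s_\alpha\le\Theta_\alpha(y)$ for all $\alpha$. It is convex, and the growth assumption makes it closed. If $0\notin S$, strict separation gives $m$ with $\sup_{s\in S}\langle m,s\rangle<0$. Necessarily $m\ge0$. Since the functions are bounded above, $\sup_y\sum m_\alpha\Theta_\alpha(y)$ stays negative after a small positive number is added to each weight. This contradicts the hypothesis. □

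Finally, let $1\le n<N$, and let $m_{ij}=m_{ji}>0$ for distinct $i,j\le N$. For families $y=(y_i)_{i\le N}$ and $y'=(y'_i)_{i\le N}$, define

$$\mathcal E(y,y')=\sum_{i<j}m_{ij}\langle y_i-y_j,y'_i-y'_j\rangle .$$

A family $p=(p_i)$ is *harmonic* if $\sum_{j\ne i}m_{ij}(p_j-p_i)=0$ for every $i>n$. Equivalently,

$$\mathcal E(p,\zeta)=0\quad\text{whenever }\zeta_1=\dots=\zeta_n=0. \tag{5}$$

Any prescribed $p_1,\dots,p_n$ can be completed to a harmonic family by minimizing $\mathcal E(p,p)$.

## 3. Main Result

From now on, $\mathcal H=\mathbb R^2$ with the Euclidean norm, and $C_0=512\cdot177<10^5$.

**Theorem 1.** *Let $\mathcal D$ be any nonempty subset of $\mathbb R^2$, let $\mathcal P:\mathcal D\to\mathbb R^2$, and let $L>0$. Suppose that one of the following conditions holds:*

*(a) the restriction of $\mathcal P$ to each set of at most three points has a monotone $L$-Lipschitz extension to $\mathbb R^2$;*

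*(b) $\mathcal P$ has a monotone extension $\mathcal G$ with $\|\mathcal Gp-\mathcal Gz\|\le L\|p-z\|$ for all $p\in\mathbb R^2$ and $z\in\mathcal D$;*

*(c) $\mathcal P$ is monotone and, for all $x,y,z\in\mathcal D$ and $t\in[0,1]$,*

$$\|(1-t)\mathcal Px+t\mathcal Py-\mathcal Pz\|\le L\|(1-t)x+ty-z\|+2\sqrt{Lt(1-t)\langle\mathcal Px-\mathcal Py,x-y\rangle}. \tag{6}$$

*Then $\mathcal P$ has a monotone $C_0L$-Lipschitz extension to $\mathbb R^2$. Conversely, if $\mathcal P$ has a monotone $L$-Lipschitz extension, then (a), (b) and (c) all hold.*

The proof uses four more lemmas. The first passes from averages of two points to arbitrary averages.

**Lemma 4.** *Assume (c), and let $x_1,\dots,x_n\in\mathcal D$. For every probability vector $\mu$ and every $z\in\mathcal D$,*

$$\|\bar u-\mathcal Pz\|\le8L\|\bar x-z\|+2\sqrt{8Lc(\mu)}. \tag{7}$$

**Proof.** After translations, we may assume $z=0$ and $\mathcal Pz=0$. Then $\langle u_k,x_k\rangle\ge0$ for every $k$. Fix $p\in\mathbb R^2$. For $\nu\in\mathbb R^n_+$, define

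$$V(\nu)=\sum_k\nu_k(p-x_k),\qquad A(\nu)=\sum_k\nu_k\langle u_k,p-x_k\rangle .$$

For a probability vector $\mu$, identity (3) gives $V(\mu)=p-\bar x$ and $A(\mu)=\langle\bar u,p-\bar x\rangle-c(\mu)$. We claim that

$$A(\nu)\le8L\|p\|\,\|V(\nu)\|,\qquad\forall\nu\in\mathbb R^n_+. \tag{8}$$

Suppose first that $\nu$ has at most two nonzero coordinates. By homogeneity, we may assume that $\nu=\mu$ is a probability vector, and we may also assume $A(\mu)>0$. Put $r=\|p-\bar x\|$. Then $c(\mu)\le r\|\bar u\|$, so (6) gives

$$\|\bar u\|\le L(\|p\|+r)+2\sqrt{Lr\|\bar u\|}\le L\|p\|+3Lr+\tfrac12\|\bar u\| .$$

Thus $\|\bar u\|\le8L\max\{\|p\|,r\}$. Moreover,

$$A(\mu)\le r\|\bar u\|,\qquad A(\mu)=\langle\bar u,p\rangle-\sum_k\mu_k\langle u_k,x_k\rangle\le\|p\|\|\bar u\| .$$

Hence $A(\mu)\le\|\bar u\|\min\{\|p\|,r\}\le8L\|p\|r$.

For general $\nu$, maximize the linear function $A$ on the polyhedron $\{\nu'\ge0:V(\nu')=V(\nu)\}$. A probability vector $\mu$ with $V(\mu)=0$ has $A(\mu)=-c(\mu)\le0$. So $A$ is nonpositive on the recession cone, and the maximum is attained at a vertex. There are only two scalar equality constraints, so that vertex has at most two nonzero coordinates. This proves (8).

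Now take $p=\bar x+se$, where $s>0$ and $e$ is a unit vector with $\langle\bar u,e\rangle=\|\bar u\|$. Then (8) gives $\|\bar u\|\le c(\mu)/s+8L(\|\bar x\|+s)$. The infimum over $s$ yields (7). □

We next work in the Minty variable $a=x+\mathcal Px$. Put $\kappa=2\sqrt2/5$.

**Lemma 5.** *Assume (c) with $L=1/512$. Let $x_1,\dots,x_n\in\mathcal D$, and put $a_k=x_k+u_k$. The mapping $U$ of Lemma 2 satisfies*

$$\|U(a)-u_k\|\le\kappa\|a-a_k\|,\qquad\forall a\in\mathbb R^2,\ k\le n .$$

*In particular, $U(a_k)=u_k$.*

**Proof.** Use the notation of Lemma 2, and put $r=\|a-a_k\|$. By (4), $\|w\|\le r$. Since $\bar x-x_k=(a-a_k)-w-(\bar u-u_k)$, we get

$$\|\bar x-x_k\|\le2r+\|\bar u-u_k\| .$$

Substituting this in (7), with $8L=1/64$, gives $63\|\bar u-u_k\|\le2r+16\sqrt{c(\mu)}$. By (4) and the Cauchy–Schwarz inequality,

$$\|U(a)-u_k\|\le\frac{2r}{63}+\frac{16}{63}\sqrt{c(\mu)}+\frac{\|w\|}2\le\left(\frac2{63}+\sqrt{\frac{128}{3969}+\frac14}\right)r .$$

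The last factor is $0.5630\ldots$, which is less than $\kappa=0.5656\ldots$. □

Lemma 5 controls only those differences that involve a data point. The next lemma converts this into control of all differences on a network, without increasing the energy.

**Lemma 6.** *Let $p_1,\dots,p_N\in\mathbb R^2$ be harmonic. Let $\phi:\mathbb R^2\to\mathbb R$ be a Lipschitz function such that*

$$|\phi(q)-\phi(p_k)|\le\kappa\|q-p_k\|,\qquad\forall q\in\mathbb R^2,\ k\le n .$$

*Then there are numbers $\psi_1,\dots,\psi_N$ such that $\psi_k=\phi(p_k)$ for $k\le n$, $|\psi_i-\psi_j|\le\kappa\|p_i-p_j\|$ for all $i,j$, and*

$$\sum_{i<j}m_{ij}(\psi_i-\psi_j)^2\le\mathcal F(\phi):=\sum_{i<j}m_{ij}\int_0^1\Big(\frac{d}{ds}\phi\big(p_i+s(p_j-p_i)\big)\Big)^2ds .$$

**Proof.** The assertion is trivial if all the $p_i$ coincide. Otherwise, let $\Gamma$ be the union of the segments $[p_i,p_j]$. It is compact and has no isolated points. Define

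$$\phi_-(q)=\max_{k\le n}\big(\phi(p_k)-\kappa\|q-p_k\|\big),\qquad \phi_+(q)=\min_{k\le n}\big(\phi(p_k)+\kappa\|q-p_k\|\big).$$

Both functions are $\kappa$-Lipschitz, and $\phi_-\le\phi\le\phi_+$, with equality at $p_1,\dots,p_n$.

**Step 1: A balanced planar graph.** Fix $h>0$. Cut $\Gamma$ into finitely many straight edges of length at most $h$. Include among the vertices every $p_i$ and every point at which two nonparallel segments meet. Distinct edges then meet only at vertices, and each nondegenerate segment $[p_i,p_j]$ is a union of edges. Give an edge $E$ the tension

$$\tau_E=\sum_{i<j:\ E\subset[p_i,p_j]}m_{ij}\|p_i-p_j\|>0 .$$

For $q\in\Gamma$, let $\mathcal B(q)$ be the set of unit directions in which $\Gamma$ leaves $q$. For $d\in\mathcal B(q)$, let $\tau_d$ be the tension of the corresponding edge. We have

$$\sum_{d\in\mathcal B(q)}\tau_d\,d=0,\qquad q\in\Gamma\setminus\{p_1,\dots,p_n\}. \tag{9}$$

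Indeed, a segment passing through $q$ contributes two opposite vectors. The segments ending at $q$ contribute $\sum_{i:p_i=q}\sum_{j\neq i}m_{ij}(p_j-p_i)$, which vanishes by harmonicity.

**Step 2: An obstacle problem.** If $\psi$ is continuous on $\Gamma$ and affine on each edge, then

$$\mathcal F(\psi)=\sum_{E=[q,q']}\tau_E\frac{(\psi(q)-\psi(q'))^2}{\|q-q'\|}.$$

Among such functions, let $\psi$ minimize $\mathcal F$ subject to $\phi_-\le\psi\le\phi_+$ at the vertices. The function that interpolates $\phi$ at the vertices is admissible. Two applications of the Cauchy–Schwarz inequality therefore give

$$\sum_{i<j}m_{ij}(\psi(p_i)-\psi(p_j))^2\le\mathcal F(\psi)\le\mathcal F(\phi). \tag{10}$$

Since the edges have length at most $h$,

$$\phi_--\kappa h\le\psi\le\phi_++\kappa h\quad\text{on }\Gamma. \tag{11}$$

Write $\partial_d\psi(q)$ for the slope of $\psi$ at $q$ in the direction $d$. Then

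$$\psi(q)>\phi_-(q)\ \Rightarrow\sum_{d\in\mathcal B(q)}\tau_d\partial_d\psi(q)\ge0,\qquad \psi(q)<\phi_+(q)\ \Rightarrow\sum_{d\in\mathcal B(q)}\tau_d\partial_d\psi(q)\le0. \tag{12}$$

At a vertex, these are the optimality conditions for lowering and raising $\psi(q)$. Inside an edge, the sum is zero.

**Step 3: A maximum principle for pairs.** Put

$$M=\max_{q,q'\in\Gamma}\big(\psi(q)-\psi(q')-\kappa\|q-q'\|\big).$$

We show that $M\le\kappa h$. Suppose that $M>\kappa h$. Every maximizing pair then has $q\ne q'$.

Fix a unit vector $e$ such that some maximizing pair has $q-q'\in(0,\infty)e$, and let $e^\perp$ be a unit vector orthogonal to $e$. The maximizing pairs with this direction form a compact set. Among them, first maximize $\langle q,e^\perp\rangle$, and then maximize $\|q-q'\|$. Let $(q,q')$ be the resulting pair.

By (11),

$$\psi(q)\ge\phi_-(q')-\kappa h+\kappa\|q-q'\|+M>\phi_-(q).$$

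In the same way, $\psi(q')<\phi_+(q')$. Hence neither point belongs to $\{p_1,\dots,p_n\}$, and (9) holds at both. Since the pair is maximizing,

$$\partial_d\psi(q)\le\kappa\langle e,d\rangle\quad(d\in\mathcal B(q)),\qquad \partial_{d'}\psi(q')\ge\kappa\langle e,d'\rangle\quad(d'\in\mathcal B(q')).$$

Multiply these inequalities by the tensions and sum them at each point. By (9) and (12), every one of them is an equality. Thus, whenever $q+\xi$ and $q'+\xi'$ lie in $\Gamma$ and $\xi,\xi'$ are small,

$$\psi(q+\xi)=\psi(q)+\kappa\langle e,\xi\rangle,\qquad\psi(q'+\xi')=\psi(q')+\kappa\langle e,\xi'\rangle .$$

If also $\xi-\xi'$ is a multiple of $e$, then

$$\|(q+\xi)-(q'+\xi')\|=\|q-q'\|+\langle e,\xi-\xi'\rangle .$$

Consequently, every such displacement gives another maximizing pair with direction $e$. There are two cases.

**Case I:** At one of the two points, all directions are parallel to $e$. By (9), both $e$ and $-e$ occur there. Move $q$ slightly in the direction $e$, or $q'$ slightly in the direction $-e$, as appropriate. This preserves $\langle q,e^\perp\rangle$ and increases $\|q-q'\|$, contrary to the choice of the pair.

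**Case II:** Each point has a direction that is not parallel to $e$. By (9), there are $d\in\mathcal B(q)$ and $d'\in\mathcal B(q')$ with positive $e^\perp$-components. For small $s>0$, take

$$\xi=\frac{s\,d}{\langle d,e^\perp\rangle},\qquad\xi'=\frac{s\,d'}{\langle d',e^\perp\rangle}.$$

Then $\xi-\xi'$ is orthogonal to $e^\perp$. *Because the space is two-dimensional*, it is a multiple of $e$. The new maximizing pair has a larger value of $\langle q,e^\perp\rangle$, which is again a contradiction.

**Step 4: Passage to the limit.** We have proved that $|\psi(p_i)-\psi(p_j)|\le\kappa\|p_i-p_j\|+\kappa h$. Each $\psi(p_i)$ lies in the fixed interval $[\phi_-(p_i),\phi_+(p_i)]$. Let $h\to0$ along a sequence for which all these values converge. By (10), their limits have the required properties. □

For $v,a\in\mathbb R^2$, define

$$\Theta(v,a)=\langle v,a-v\rangle-\frac{25}{169}\Big(\|v\|-\frac45\|a\|\Big)_+^2 .$$

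This function is concave in $v$, and $\Theta(v,a)\le\|v\|\|a\|-\|v\|^2$.

**Lemma 7.** *Assume (c) with $L=1/512$. Let $x_1,\dots,x_n\in\mathcal D$, and put $u_k=\mathcal Px_k$ and $a_k=x_k+u_k$. Given any further points $a_{n+1},\dots,a_N\in\mathbb R^2$, there are $u_{n+1},\dots,u_N\in\mathbb R^2$ such that*

$$\Theta(u_i-u_j,a_i-a_j)\ge0,\qquad\forall i,j\le N .$$

**Proof.** As functions of $(u_{n+1},\dots,u_N)$, the expressions $\Theta(u_i-u_j,a_i-a_j)$ are concave and bounded above. The pairs $(1,j)$ supply the growth condition of Lemma 3. It therefore suffices to fix positive weights $m_{ij}$ and make the weighted sum nonnegative.

Let $p$ be the harmonic family with $p_k=a_k$ for $k\le n$, and put $w_i=a_i-p_i$. By Lemma 5, Lemma 6 applies to each coordinate of $U$. Combining the two coordinates, and using $\sqrt2\kappa=4/5$, we obtain $v_1,\dots,v_N\in\mathbb R^2$ with

$$v_k=u_k\quad(k\le n),\qquad\|v_i-v_j\|\le\tfrac45\|p_i-p_j\|, \tag{13}$$

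and

$$\mathcal E(v,v)\le\sum_{i<j}m_{ij}\int_0^1\|\dot U_{ij}(s)\|^2ds,\qquad U_{ij}(s)=U(p_i+s(p_j-p_i)).$$

Since $U$ is firmly nonexpansive, $\|\dot U_{ij}\|^2\le\langle\dot U_{ij},p_j-p_i\rangle$ almost everywhere. Integration gives $\mathcal E(v,v)\le\mathcal E((U(p_i))_i,p)$. The families $(U(p_i))_i$ and $v$ agree on the first $n$ indices, so (5) yields

$$\mathcal E(v,v)\le\mathcal E(v,p). \tag{14}$$

Set $u_i=v_i+w_i/2$. This preserves the prescribed values, since $w_k=0$ for $k\le n$. By (5) and (14),

$$\mathcal E(u,a-u)=\mathcal E(v,p-v)+\tfrac12\mathcal E(w,p)+\tfrac14\mathcal E(w,w)\ge\tfrac14\mathcal E(w,w).$$

By (13),

$$\|u_i-u_j\|-\tfrac45\|a_i-a_j\|\le\Big(\tfrac12+\tfrac45\Big)\|w_i-w_j\|=\tfrac{13}{10}\|w_i-w_j\| .$$

Therefore

$$\sum_{i<j}m_{ij}\Theta(u_i-u_j,a_i-a_j)\ge\Big(\frac14-\frac{25}{169}\cdot\frac{169}{100}\Big)\mathcal E(w,w)=0 .$$

□

**Proof of Theorem 1.** A monotone $L$-Lipschitz extension gives (a) and (b) at once. Each of (a) and (b) implies (c), by Lemma 1 with $\mu=(1-t,t)$. It remains to construct the extension under (c).

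Multiplying $\mathcal P$ by a positive number multiplies the constant in (6) by that number. So we may assume $L=1/512$, and we must find a monotone $177$-Lipschitz extension.

The mapping $x\mapsto x+\mathcal Px$ is injective by monotonicity. Fix $x_0\in\mathcal D$, and put $a_0=x_0+\mathcal Px_0$. If $a=x+\mathcal Px$ for some $x\in\mathcal D$, let $K_a=\{\mathcal Px\}$. For every other $a\in\mathbb R^2$, let $K_a$ be the closed disc with center $\mathcal Px_0$ and radius $\|a-a_0\|$. On the compact product $\prod_aK_a$, consider the closed conditions

$$\Theta(W(a)-W(a'),a-a')\ge0,\qquad a,a'\in\mathbb R^2. \tag{15}$$

Any finite collection of these conditions can be satisfied. Indeed, add $a_0$ to the points involved, list first those of the form $x+\mathcal Px$, and apply Lemma 7. The resulting values lie in the sets $K_a$, because $\Theta(v,a)\ge0$ implies $\|v\|\le\|a\|$. By compactness, some $W:\mathbb R^2\to\mathbb R^2$ satisfies all of (15), and $W(x+\mathcal Px)=\mathcal Px$ for $x\in\mathcal D$.

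Given $a,a'$, put $v=W(a)-W(a')$ and $\xi=a-a'-v$. From (15), we obtain $\langle v,\xi\rangle\ge0$ and

$$\tfrac15\|v\|-\tfrac45\|\xi\|\le\|v\|-\tfrac45\|a-a'\|\le\tfrac{13}5\sqrt{\|v\|\|\xi\|}.$$

Thus $\|v\|\le4\|\xi\|+\frac12\|v\|+\frac{169}2\|\xi\|$. We have shown that

$$\langle v,\xi\rangle\ge0,\qquad\|v\|\le177\|\xi\|. \tag{16}$$

It follows that

$$\|a-a'\|^2\ge\|v\|^2+\|\xi\|^2\ge(1+177^{-2})\|v\|^2,$$

so $W$ is a strict contraction. For each $x\in\mathbb R^2$, the equation $a=x+W(a)$ therefore has a unique solution $a(x)$. Define $\mathcal Gx=W(a(x))$. For the pair $a(x),a(x')$, we have $v=\mathcal Gx-\mathcal Gx'$ and $\xi=x-x'$. By (16), $\mathcal G$ is monotone and $177$-Lipschitz. Finally, $a(x)=x+\mathcal Px$ for $x\in\mathcal D$, so $\mathcal G$ extends $\mathcal P$. □

## 4. Consequences

We first return to the convex feasible sets of problem (1).

**Corollary 1.** *Let $\mathcal D\subset\mathbb R^2$ be convex. A monotone mapping $\mathcal P:\mathcal D\to\mathbb R^2$ has a monotone Lipschitz extension if and only if, for some $L>0$, it is $L$-Lipschitz and*

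$$\|(1-t)\mathcal Px+t\mathcal Py-\mathcal P((1-t)x+ty)\|^2\le4Lt(1-t)\langle\mathcal Px-\mathcal Py,x-y\rangle \tag{17}$$

*for all $x,y\in\mathcal D$ and $t\in[0,1]$. If $\Lambda$ is the infimum of such $L$, then the infimum of the Lipschitz constants of monotone extensions lies in $[\Lambda,C_0\Lambda]$.*

**Proof.** Taking $z=(1-t)x+ty$ in (6) gives (17). Conversely, (17), the Lipschitz bound and the triangle inequality give (6). Apply Theorem 1. □

Thus, for a planar variational inequality, (17) describes exactly which monotone Lipschitz mappings on $\mathcal D$ can be made to satisfy the global assumption used for Tseng's method.

The parameter $t$ can be eliminated at the cost of a further constant. For $M>0$ and $x,y,z\in\mathcal D$, put

$$\begin{aligned}\alpha&=M^2\|x-z\|^2-\|\mathcal Px-\mathcal Pz\|^2,\\ \beta&=M^2\|y-z\|^2-\|\mathcal Py-\mathcal Pz\|^2,\\ \omega&=M^2\langle x-z,y-z\rangle-\langle\mathcal Px-\mathcal Pz,\mathcal Py-\mathcal Pz\rangle+\tfrac M2\langle\mathcal Px-\mathcal Py,x-y\rangle .\end{aligned}$$

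**Corollary 2.** *Let $\mathcal D\subset\mathbb R^2$, and let $\mathcal P:\mathcal D\to\mathbb R^2$ be monotone. If every triple satisfies*

$$\alpha\ge0,\qquad\beta\ge0,\qquad\omega+\sqrt{\alpha\beta}\ge0, \tag{18}$$

*then $\mathcal P$ has a monotone $C_0M$-Lipschitz extension. If some triple violates (18), then $\mathcal P$ has no monotone $(M/5)$-Lipschitz extension. For $n$ data points, this test takes $O(n^3)$ arithmetic operations and comparisons.*

**Proof.** Condition (18) is equivalent to $(1-t)^2\alpha+2t(1-t)\omega+t^2\beta\ge0$ on $[0,1]$, that is, to

$$\|(1-t)\mathcal Px+t\mathcal Py-\mathcal Pz\|^2\le M^2\|(1-t)x+ty-z\|^2+Mt(1-t)\langle\mathcal Px-\mathcal Py,x-y\rangle .$$

This implies (6) with $L=M$. It also follows from (6) with $L=M/5$, since $(r+2s)^2\le5(r^2+s^2)$. Apply Theorem 1. □

Call a bijection *$L$-bi-Lipschitz* if it and its inverse are $L$-Lipschitz.

**Corollary 3.** *Let $\mathcal D\subset\mathbb R^2$ and $\mathcal P:\mathcal D\to\mathbb R^2$.*

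*(i) Let $0<\sigma\le L$. If every restriction to at most three points has a $\sigma$-strongly monotone $L$-Lipschitz extension, then $\mathcal P$ has a $\sigma$-strongly monotone $(C_0+1)L$-Lipschitz extension.*

*(ii) If every restriction to at most three points extends to a monotone $L$-bi-Lipschitz bijection of $\mathbb R^2$, then $\mathcal P$ extends to a monotone $M$-bi-Lipschitz bijection, where $M=2(1+C_0L)^2$.*

**Proof.** (i) Subtracting $\sigma I$ from a $\sigma$-strongly monotone $L$-Lipschitz mapping leaves a monotone $L$-Lipschitz mapping. Apply Theorem 1 to $\mathcal P-\sigma I$, and add $\sigma I$ back.

(ii) The mapping $\mathcal P$ is injective. Theorem 1 gives monotone $C_0L$-Lipschitz extensions $\mathcal G_1$ of $\mathcal P$ and $\mathcal G_2$ of $\mathcal P^{-1}$. By Minty's theorem [5], the mappings $R_i=(I+\mathcal G_i)^{-1}$ are defined everywhere and firmly nonexpansive. Hence

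$$\langle R_ia-R_ia',a-a'\rangle\ge\|R_ia-R_ia'\|^2\ge(1+C_0L)^{-2}\|a-a'\|^2 .$$

The mapping $R=\frac12(R_1+I-R_2)$ is firmly nonexpansive and sends $x+\mathcal Px$ to $x$. Both $R$ and $I-R$ are nonexpansive and $M^{-1}$-strongly monotone, so they are bijections with $M$-Lipschitz inverses. The required extension is $(I-R)\circ R^{-1}$. □

**Remark 1** (Two points do not suffice; cf. [10]). Let $\mathcal P(\pm1,0)=(0,-1)$ and $\mathcal P(0,0)=(0,0)$. Each pair of these data extends to an affine mapping whose linear part is skew-symmetric with norm at most $1$. However, (6) fails for every $L$ when $x=(-1,0)$, $y=(1,0)$, $z=(0,0)$ and $t=1/2$.

**Remark 2** (Three points do not suffice in $\mathbb R^3$). Let $\mathcal D=\{0,e_1,e_2,e_1+e_2\}\subset\mathbb R^3$. Put $\mathcal P(e_1+e_2)=e_3$, and let $\mathcal P$ vanish at the other points.

On any three of these points, $\mathcal Px=(\langle b,x\rangle+b_0)e_3$ for some $b\perp e_3$ with $\|b\|\le\sqrt2$. The formula $(\langle b,x\rangle+b_0)e_3-\langle x,e_3\rangle b$ then gives a monotone $\sqrt2$-Lipschitz extension of that triple.

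On the other hand, $c(\mu)=0$ for every $\mu$. Apply Lemma 1 to the two diagonals of the square. A monotone Lipschitz extension of all four points would have to take both values $0$ and $e_3/2$ at the center.

## 5. Numerical Experiment

We illustrate Corollary 1 with an example in which all constants have closed forms. Let $\mathcal D=[-1,1]\times[0,1]$ and $0\le\delta\le1$. The saddle function $\frac\delta2s^2+rs^2$ gives the mapping

$$\mathcal P_\delta(s,r)=(\delta s+2sr,\,-s^2).$$

For $x=(s,r)$ and $y=(s',r')$ in $\mathcal D$,

$$\langle\mathcal P_\delta x-\mathcal P_\delta y,x-y\rangle=(\delta+r+r')(s-s')^2 .$$

Thus $\mathcal P_\delta$ is monotone. Taking $s=s'\ne0$ and $r\ne r'$ shows that it is not inverse strongly monotone, so the Kirszbraun argument from the Introduction does not apply. Maximizing the norm of the Jacobian gives its Lipschitz constant on $\mathcal D$:

$$\ell_\delta=\tfrac12\Big(2+\delta+\sqrt{(2+\delta)^2+16}\Big).$$

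The vector on the left of (17) equals $t(1-t)\big(2(s-s')(r-r'),\,-(s-s')^2\big)$. The worst case is $t=1/2$ and $|s-s'|=2$, where (17) becomes

$$1+(r-r')^2\le4L(\delta+r+r').$$

For $0<\delta\le1$, this holds for all $r,r'\in[0,1]$ exactly when $L\ge1/(4\delta)$. Hence $\Lambda=\max\{\ell_\delta,1/(4\delta)\}$.

**Table 1.** Constants for $\mathcal P_\delta$, evaluated from the formulas above.

| $\delta$ | Lipschitz constant on $\mathcal D$ | Least $L$ in (17) | $\Lambda$ |
|---|---|---|---|
| 1 | 4.000 | 0.25 | 4.000 |
| 0.1 | 3.309 | 2.5 | 3.309 |
| 0.01 | 3.243 | 25 | 25 |
| 0.001 | 3.237 | 250 | 250 |
| 0 | 3.236 | $\infty$ | $\infty$ |

The Lipschitz constant on $\mathcal D$ stays bounded as $\delta\to0$, while the best constant of a monotone extension has order $1/\delta$. At $\delta=0$, no monotone Lipschitz extension exists.

## 6. Conclusions

In the plane, three-point subsets determine whether a mapping has a monotone Lipschitz extension. They also determine the best Lipschitz constant up to an absolute factor, and three is the smallest number with this property. For convex feasible sets, the criterion reduces to Lipschitz continuity and the chord inequality (17).

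The constant $C_0$ has not been optimized, and the extension is obtained by compactness rather than by a formula. The argument uses dimension two in an essential way in Case II of Lemma 6. In higher dimensions, we claim only the necessity of (6) and the counterexample of Remark 2.
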